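# Maximization of the Rényi Divergence from Multinomial Distributions

Claude

*Autonomous unpublished manuscript*

The largest Rényi divergence of order $\alpha$ from the multinomial family with $n\ge2$ trials and $d\ge2$ outcomes is studied. The order $\alpha=1$ gives the information divergence, for which the problem was solved by J. Juríček [11].

For $1-1/n\le\alpha\le\infty$, the maximum is shown to be $(n-1)\ln d$ and all maximizers are found. This range of orders is the best possible unless $n=d=2$.

For fixed $n$ and every fixed smaller positive order, the maximum is determined up to a term bounded in $d$. The limit of that term is found under explicit conditions. They hold for $\alpha=1/2$ and, when $1/(1-\alpha)$ is not an integer, for all large $n$.

For fixed $d$ and $0<\alpha<1$, the maximum is $\frac{d-1}{2(1-\alpha)}\ln n+O(1)$.

*Key words and phrases.* Rényi divergence, information divergence, multinomial distribution, multi-information, random codes, nonnegative symmetric tensors

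## 1. Introduction

Let $P$ and $Q$ be probability measures (pm's) on a finite set. Their *Rényi divergence* of order $\alpha\in(0,1)\cup(1,\infty)$ is

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_{z:\,P(z)>0}P(z)^\alpha Q(z)^{1-\alpha}.$$

The limiting cases are the *information divergence* $D_1=D$ and $D_\infty(P\|Q)=\ln\max_{P(z)>0}P(z)/Q(z)$. In every case $D_\alpha$ is the logarithm of the power mean of order $\alpha-1$ of $P/Q$ under $P$, so it is nondecreasing in $\alpha$; see [9]. For a compact family $\mathscr G$ of pm's let

$$D_\alpha(P\|\mathscr G)=\min_{Q\in\mathscr G}D_\alpha(P\|Q).$$

Any minimizing $Q$ is called a *projection* of $P$.

Maximization of $D_1(\cdot\|\mathscr G)$ for exponential families was proposed by Ay [3]. Ay and Knauf [4] treated product pm's, Matúš [13] the binomial family and Juríček [11] the multinomial family. Alexandr and Hoşten [1, Theorem 54] extended the last result to products of multinomial families over one alphabet. A version of the general problem for Bregman divergences is in [14].

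Two earlier results concern orders other than one. Lapidoth and Pfister [12, Theorem 1] bounded the Rényi divergence from products of two pm's by the logarithm of the alphabet size, and computed it for two identical variables. This divergence has a meaning in composite hypothesis testing [15]. Cao, He, Li and Wang [5] found the order of magnitude of the least ratio of the spectral and Frobenius norms of nonnegative symmetric tensors, which corresponds to $\alpha=1/2$.

This work treats the multinomial family for all positive orders.

### 1.1 Formulation of the main results

Let $n,d\ge2$, $[d]=\{1,\dots,d\}$ and $Z=\{z\in\{0,\dots,n\}^d:\sum_jz_j=n\}$. The *multinomial family* $\overline{\mathscr M}=\overline{\mathscr M}_{n,d}$ consists of the pm's

$$q_p(z)=\binom nz\prod_{j=1}^dp_j^{z_j},\qquad z\in Z,$$

where $p$ runs over all pm's on $[d]$. Write $\mu(z)=\binom nzd^{-n}$, let $e^1,\dots,e^d$ be the standard basis of $\mathbb R^d$, and let $\delta_z$ be the unit mass at $z$. The quantity studied is

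$$\Delta_\alpha(n,d)=\max\{D_\alpha(P\|\overline{\mathscr M}):P\text{ is a pm on }Z\}.$$

For $0<\alpha<1$ the following abbreviations are used throughout:

$$s=1-\alpha,\qquad r=\frac1{1-\alpha},\qquad\rho=\frac\alpha{1-\alpha}=r-1.$$

The main theorem of [11] is the case $\alpha=1$ of the first result.

**Theorem 1.1 (Maximizers for large orders)** *Let $1-1/n\le\alpha\le\infty$.*

(i) *$\Delta_\alpha(n,d)=(n-1)\ln d$.*

(ii) *For $n>2$ the only maximizer is $\frac1d\sum_j\delta_{ne^j}$. For $n=2$ the maximizers are exactly the pm's $\frac1d\sum_j\delta_{e^j+e^{\pi(j)}}$, where $\pi=\pi^{-1}$ is a permutation of $[d]$.*

(iii) *If $\alpha>1-1/n$, then $\mu$ is the only projection of any maximizer.*

*On the other hand, $\Delta_\alpha(n,d)<(n-1)\ln d$ if $0<\alpha<1-1/n$ and $(n,d)\ne(2,2)$.*

Most of the paper is devoted to the orders below this threshold.

**Theorem 1.2 (The maximum for all remaining orders)** *Fix $n$ and $0<\alpha<1-1/n$. As $d\to\infty$,*

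$$\Delta_\alpha(n,d)=g_n(\alpha)\ln d+O(1),\qquad
g_n(\alpha)=\begin{cases}(n-1)\rho,&0<\alpha\le\frac1n,\\[2pt] n\alpha,&\frac1n\le\alpha\le\frac{n-2}{n-1},\\[2pt] n-2+\frac\rho{n-1},&\frac{n-2}{n-1}\le\alpha<\frac{n-1}n.\end{cases}$$

For $n=2$ the middle range is empty and the other two formulas agree.

Put $\phi(j)=\ln j!-sj\ln j$, with $\phi(0)=0$.

**Theorem 1.3 (The constant term)** *Fix $n$ and $0<\alpha<1-1/n$. Let $w=\lfloor r\rfloor$ and write $n=uw+v$ with integers $u$ and $0\le v<w$. Assume one of the following:*

(a) *$n(1/w-1/r)>r$;*

(b) *$r$ is an integer dividing $n$;*

(c) *$\alpha=1/2$.*

*Then, as $d\to\infty$,*

$$\Delta_\alpha(n,d)=n\alpha\ln d+c_n(\alpha)+o(1),\qquad c_n(\alpha)=u\phi(w)+\phi(v)-\phi(n).$$

Condition (a) holds for all large $n$ whenever $r$ is not an integer. For $\alpha<1/2$ it reads $n\alpha(1-\alpha)>1$.

**Theorem 1.4 (Many trials)** *Fix $d$ and $0<\alpha<1$. As $n\to\infty$,*

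$$\Delta_\alpha(n,d)=\frac{d-1}{2(1-\alpha)}\ln n+O(1).$$

**Remark 1.5** The case $\alpha=1/2$ of Theorem 1.2 is equivalent to the result of [5] mentioned above. Theorem 1.3 supplies its sharp constant; see Section 4.

As in [11], the problem is lifted from frequencies to sequences. The upper bounds in Theorems 1.2 and 1.3 then follow from entropy inequalities. The matching lower bounds come from uniform pm's on suitable codes, most of them random.

## 2. Preliminaries

Let $X=[d]^n$ and $L=\ln d$, and let $H$ denote the Shannon entropy. The $i$-th coordinate projection of a set $S$ of sequences is written $\mathrm{pr}_iS$.

### 2.1 Exchangeable pm's

Let $\gamma:X\to Z$ assign to a sequence its vector of frequencies. A pm $P$ on $Z$ is the $\gamma$-image of exactly one exchangeable pm on $X$, namely $\tilde P(x)=P(\gamma(x))/\binom n{\gamma(x)}$. This lifting preserves likelihood ratios, so

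$$D_\alpha(P\|q_p)=D_\alpha(\tilde P\|p^{\times n}).\tag1$$

Let $\overline{\mathscr F}$ be the family of all product pm's on $X$. The *Rényi multi-information* of a pm $R$ on $X$ is $M_\alpha(R)=D_\alpha(R\|\overline{\mathscr F})$. The next comparison is analogous to [5, Theorem 4.6].

**Lemma 2.1** *Let $0<\alpha<1$. For all pm's $P$ on $Z$ and $R$ on $X$,*

$$M_\alpha(\tilde P)\le D_\alpha(P\|\overline{\mathscr M})\le M_\alpha(\tilde P)+n\ln n,\qquad D_\alpha(\gamma(R)\|\overline{\mathscr M})\ge M_\alpha(R)-\ln n!.$$

*Proof.* The first inequality follows from (1). For the second, note that $Q_1\times\dots\times Q_n\le n^np^{\times n}$ when $p=\frac1n\sum_iQ_i$. For the third, subadditivity of $t\mapsto t^\alpha$ gives

$$\sum_z\gamma(R)(z)^\alpha q_p(z)^s\le(n!)^s\sum_xR(x)^\alpha p^{\times n}(x)^s.\qquad\square$$

### 2.2 Maximization of the Rényi multi-information

Call a pm on $X$ *diagonal* if it is uniform on $d$ sequences, any two of which differ in every coordinate. These are the maximizers of $M_1$ found in [4, Corollary 4.10]. For a group $\mathsf G$ of permutations of the $n$ coordinates, let $\overline{\mathscr F}_{\mathsf G}$ be the family of $\mathsf G$-invariant product pm's.

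**Theorem 2.2** *Let $P$ be a $\mathsf G$-invariant pm on $X$ and let $0<\alpha\le\infty$.*

(i) *$D_\alpha(P\|\overline{\mathscr F}_{\mathsf G})\le(n-1)L$, and equality implies that $P$ is diagonal.*

(ii) *If $P$ is diagonal and $\alpha\ge1-1/n$, then equality holds. If moreover $\alpha>1-1/n$, the uniform pm is the only projection.*

*Proof.* (i) Let $P_i$ be the marginals of $P$ and put $\sigma_i=\sum_jP_i(j)^{1/n}$. Then $\sigma_i\le d^{1-1/n}$, with equality only for uniform $P_i$. The product $Q$ of the pm's $P_i^{1/n}/\sigma_i$ belongs to $\overline{\mathscr F}_{\mathsf G}$, and

$$P(x)\le\prod_iP_i(x_i)^{1/n}=Q(x)\prod_i\sigma_i\le d^{n-1}Q(x).$$

This proves the bound.

Suppose equality holds. Then all $P_i$ are uniform, so $Q$ is uniform and $P\le1/d$. Let $T=\{x:P(x)=1/d\}$. Since the marginals are uniform, distinct points of $T$ differ in every coordinate. It remains to show that $|T|=d$.

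For $\alpha<\infty$, the power mean of $P/Q\le d^{n-1}$ can equal $d^{n-1}$ only if $P(T)=1$. For $\alpha=\infty$, suppose $|T|<d$. Let $Q'_i$ be the pm proportional to $1+\varepsilon\mathbf 1_{\mathrm{pr}_iT}$. The product $Q'$ is $\mathsf G$-invariant and exceeds $d^{-n}$ on $T$. For small $\varepsilon>0$, therefore, $P/Q'<d^{n-1}$ everywhere, a contradiction.

(ii) Let $x^1,\dots,x^d$ support $P$, let $Q$ be any product pm, and put $t_j=Q(x^j)^{1/n}$. The inequality of arithmetic and geometric means gives $\sum_jt_j\le1$. Write $\mathfrak m_k(t)$ for the unweighted power mean of order $k=n(1-\alpha)\in[-\infty,1]$. Then

$$D_\alpha(P\|Q)=-L-n\ln\mathfrak m_k(t)\ge-L-n\ln\mathfrak m_1(t)\ge(n-1)L.$$

If $k<1$, equality forces $t_j=1/d$ and $Q_1(x^j_1)=\dots=Q_n(x^j_n)$ for every $j$. Hence $Q$ is uniform. □

For $0<\alpha<1$ and arbitrary pm's $P,Q,R$, Jensen's inequality gives

$$D_\alpha(P\|Q)\le D(R\|Q)+\rho D(R\|P).\tag2$$

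This is one half of the variational formula [9, Theorem 30], which was applied to product pm's in [12].

**Lemma 2.3** *Let $0<\alpha<1$ and let $\xi=(\xi_1,\dots,\xi_n)$ have distribution $P$ on $X$.*

(i) *If $\alpha<1-1/n$, then $M_\alpha(P)\le g_n(\alpha)L$.*

(ii) *If $\xi_1=\dots=\xi_k$ almost surely, then $M_\alpha(P)\le\alpha(n-k+r)L$.*

*Proof.* Put $M=M_\alpha(P)$ and $h=H(\xi)$, and let $U$ be a function of $\xi$. In (2), take for $R$ the conditional distribution given a value of $U$, and for $Q$ the product of the marginals of $R$. Averaging over $U$ gives

$$M\le\sum_iH(\xi_i|U)-h+rH(U).\tag3$$

A constant $U$, the choice $U=\xi$ and the choice $U=(\xi_1,\dots,\xi_{n-1})$ give, respectively,

$$M\le nL-h,\qquad M\le\rho h,\qquad M\le(n-1)\rho L.$$

The first two bounds, added with weights $\alpha$ and $s$, yield $M\le n\alpha L$.

If $\alpha\ge\frac{n-2}{n-1}$, that is $r\ge n-1$, take $U=\xi_1$. Since $H(\xi_i|\xi_1)\le h-H(\xi_1)$,

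$$M\le(n-2)h+(r-n+1)H(\xi_1)\le(n-2)h+(r-n+1)L.$$

Adding $n-2$ times the bound $M\le nL-h$ gives $(n-1)M\le((n-1)(n-2)+\rho)L$. This proves (i).

In (ii), the choice $U=\xi_1$ in (3) gives $M\le(n-k+r)L-h$. Combine this with $M\le\rho h$ as before. □

### 2.3 Codes and entropy inequalities

A *code* is a subset $C$ of a product $V_1\times\dots\times V_\ell$ of finite sets. For $\theta\in(0,1]^\ell$ define

$$\|C\|_\theta=\max\Big\{\sum_{x\in C}\prod_{i=1}^\ell f_i(x_i)^{\theta_i}:\ f_i\text{ is a pm on }V_i\Big\}.\tag4$$

For arbitrary $f_i\ge0$, the sum in (4) is at most $\|C\|_\theta\prod_if_i(V_i)^{\theta_i}$, where $f_i(V_i)$ is the total mass. Write $\|C\|_s$ when all $\theta_i=s$. If $R$ is uniform on $C\subseteq X$, then

$$M_\alpha(R)=\rho\ln|C|-r\ln\|C\|_s.\tag5$$

The next lemma is one direction of the duality between Brascamp–Lieb inequalities and entropy inequalities [6].

**Lemma 2.4** *If $H(\xi)\le\sum_i\theta_iH(\xi_i)$ for every $C$-valued $\xi$, then $\|C\|_\theta\le1$.*

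*Proof.* Let $W>0$ be the sum in (4), and let $\xi$ have distribution $W^{-1}\prod_if_i(x_i)^{\theta_i}$ on $C$. Then

$$\ln W=H(\xi)+\sum_i\theta_i\,\mathsf E\ln f_i(\xi_i)\le H(\xi)-\sum_i\theta_iH(\xi_i)\le0.\qquad\square$$

**Corollary 2.5**

(i) *If $\alpha\le1/n$, there is $C\subseteq[N]^n$ with $|C|=N^{n-1}$ and $\|C\|_s\le1$.*

(ii) *If $r\le n$ is an integer, there is $C\subseteq[N]^n$ with $|C|=\lfloor N^s\rfloor^n$ and $\|C\|_s\le1$.*

*Proof.* (i) Take $C=\{x:\sum_ix_i\equiv0\bmod N\}$. Any $n-1$ coordinates determine a point of $C$. Hence $H(\xi)\le\frac{n-1}n\sum_iH(\xi_i)\le s\sum_iH(\xi_i)$.

(ii) Let $b=\lfloor N^s\rfloor$ and embed $[b]^r$ in $[N]$. Encode $y\in[b]^n$ by $x_i=(y_i,\dots,y_{i+r-1})$, with indices modulo $n$. Shearer's inequality [8] states that if each coordinate of a random vector lies in $r$ of some given subvectors, then the entropies of these subvectors sum to at least $r$ times the entropy of the vector. Here it gives $rH(\xi)\le\sum_iH(\xi_i)$. □

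The following criterion will be applied to small parts of random codes. Its proof uses a Poisson form of the known expression of entropy through the number of distinct values in a sample; cf. [7].

**Lemma 2.6** *Let $g>0$. If $\sum_i(|\mathrm{pr}_iS|-1)\ge g(|S|-1)$ for all nonempty $S\subseteq C$, then $\sum_iH(\xi_i)\ge gH(\xi)$ for every $C$-valued $\xi$.*

*Proof.* Let $\xi$ have distribution $P$. Let $S_\tau$ be the set of values taken by a Poisson number, with mean $\tau$, of independent copies of $\xi$. Then

$$\mathsf E(|S_\tau|-1)_+=\sum_x\big[1-\mathrm e^{-\tau P(x)}-P(x)(1-\mathrm e^{-\tau})\big].$$

Integration by parts and Frullani's integral give

$$\int_0^\infty\big[1-\mathrm e^{-\tau y}-y(1-\mathrm e^{-\tau})\big]\frac{d\tau}{\tau^2}=-y\ln y.$$

Thus $H(\xi)=\int_0^\infty\mathsf E(|S_\tau|-1)_+\,\tau^{-2}d\tau$. The same formula holds for $\xi_i$ and $\mathrm{pr}_iS_\tau$. Apply the hypothesis to $S_\tau$ and integrate. □

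### 2.4 Random codes

The estimates below count code points in boxes and then sum over dyadic scales. This method goes back to Kahn and Szemerédi [10]. The Chernoff bounds and the deletion method are standard [2]. An event holds *with high probability* (whp) if its probability tends to one as $N\to\infty$.

**Lemma 2.7** *Fix $\ell$, a real number $0<g<\ell$ and $c>0$, and let $m=\lceil g\rceil$. Let $C\subseteq[N]^\ell$ contain the points independently, each with probability at most $cN^{-g}$. There is $K=K(\ell,g,c)$ such that whp the following holds.*

*Let $A_i\subseteq[N]$ and $a_i\in[N]$ satisfy $|A_i|\le a_i$. Put $\Pi=\prod_ia_i$ and $t=|C\cap(A_1\times\dots\times A_\ell)|$. Then at least one of these statements is true:*

(A) *$t\le K\big(\Pi N^{-g}+\Pi^{1/(1+g)}\big)$;*

(B) *$t\le Ka_i$ for at least $m$ indices $i$.*

*Proof.* Put $\varepsilon=g-m+1\in(0,1]$ and $B=2\ell/\varepsilon$. For an integer $t\ge B$ let $b_t=\min(N,t/B)$.

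Consider the cylinders $\{x:x_i\in A_i\text{ for }i\notin J\}$, where $J\subseteq[\ell]$ and $|A_i|\le b_t$ for $i\notin J$. The set $[N]$ has at most $(\mathrm eN/b_t)^{b_t}$ subsets of size at most $b_t$. So there are at most $2^\ell(\mathrm eN/b_t)^{\varepsilon t/2}$ such cylinders. The expected number of points of $C$ in one of them is at most

$$\Lambda=cN^{|J|-g}\prod_{i\notin J}|A_i|.$$

The probability that it contains at least $t$ points is at most $(\mathrm e\Lambda/t)^t$. This is at most $(\mathrm eN/b_t)^{-\varepsilon t}$ unless

$$t<\mathrm e\Lambda(\mathrm eN/b_t)^\varepsilon.\tag6$$

The sum $\sum_{t\ge B}(\mathrm eN/b_t)^{-\varepsilon t/2}$ tends to zero, because each term does and is dominated by $\mathrm e^{-\varepsilon t/2}$. Hence whp (6) holds for every $t\ge B$ and every such cylinder containing at least $t$ points.

Now take a box as in the statement. Enlarging the sets only increases $t$, so assume $|A_i|=a_i$. Let $J=\{i:a_i>t/B\}$. If $|J|\ge m$, then (B) holds.

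Otherwise $|J|\le m-1<\ell$. Some index lies outside $J$, so $t\ge B$, and (6) applies to the cylinder determined by $J$ and the box. Since $a_i\ge b_t$ for $i\in J$ and $|J|+\varepsilon\le g$,

$$t\le\mathrm e^2cN^{-g}\,\Pi\,(N/b_t)^{|J|+\varepsilon}\le\mathrm e^2c\,\Pi\,b_t^{-g}.$$

Either value of $b_t$ gives (A). □

**Remark 2.8 (Dyadic boxes)** Given pm's $f_i$ on $[N]$, rank the letters in the $i$-th coordinate by decreasing $f_i$. For each power of two $a\le N$, the *block* $a$ consists of the letters whose rank lies in $[a,2a)$. It has at most $a$ letters, and $f_i\le1/a$ on it.

The products of blocks are indexed by vectors $\mathbf a=(a_1,\dots,a_\ell)$ and partition $[N]^\ell$. If the box $\mathbf a$ contains $t(\mathbf a)$ points of $C$, its contribution to the sum in (4) is at most

$$t(\mathbf a)\prod_ia_i^{-\theta_i}.\tag7$$

**Theorem 2.9** *Fix $\theta\in(0,1)^\ell$, put $g=\sum_i(1-\theta_i)$, and assume $g\theta_i>1$ for all $i$. Fix $\beta_i\in(0,1]$ and let $N_i=\lfloor\beta_iN\rfloor$. As $N\to\infty$, there are codes $C\subseteq\prod_i[N_i]$ with*

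$$|C|=(1+o(1))\prod_iN_i^{\theta_i},\qquad\|C\|_\theta\le1+o(1).$$

*Proof.* Put $k=\sum_i\theta_i=\ell-g$. The hypothesis gives $k>\ell/g>1$. Let $C_0$ contain each point of $\prod_i[N_i]$ independently with probability $\omega=\prod_iN_i^{\theta_i-1}\asymp N^{-g}$. Fix a power of two $T\ge2$ and let $N\ge T^2$. Whp, $C_0$ has the following three properties.

First, Lemma 2.7 holds. Since (B) implies $t\le K\Pi^{1/m}$, all boxes satisfy

$$t\le K(\Pi N^{-g}+\Pi^{1/g}).\tag8$$

Second, with $y=N^{(3k+1)/4}=o(N^k)$, all boxes $A\subseteq\prod_i[N_i]$ satisfy

$$\big||C_0\cap A|-\omega|A|\big|\le y.\tag9$$

Indeed, there are at most $2^{\ell N}$ boxes and each has $\omega|A|\le N^k$. By the Chernoff bound, each violates (9) with probability at most $2\exp(-N^{(k+1)/2}/3)$.

Third, call a nonempty set $S$ *dense* if $|S|\le T^\ell$ and $\sum_i(|\mathrm{pr}_iS|-1)<g(|S|-1)$. Then $C_0$ has $o(N^k)$ dense subsets. To see this, fix one of the finitely many possible pairs of values of $|S|$ and $\nu=\sum_i|\mathrm{pr}_iS|$. The expected number of such subsets is $O_T(N^{\nu-g|S|})$, and $\nu-g|S|<\ell-g=k$. Markov's inequality gives the claim.

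Fix $C_0$ with these properties. Delete one point from each dense subset to obtain $C$. By (9), $C$ has the required size.

Let $f_i$ be pm's on $[N_i]$, extended by zero to $[N]$. Divide the dyadic boxes into three classes.

*Boxes with all $a_i<T$.* Their union is a box with at most $T^\ell$ points. Lemmas 2.6 and 2.4 apply to the part of $C$ in it, because $\theta_i\ge1/g$. These boxes therefore contribute at most $\prod_ih_i^{\theta_i}$, where $h_i$ is the $f_i$-mass of the letters of rank less than $T$.

*Boxes with all $a_i\ge N/T$.* Let $f_i'$ be the restriction of $f_i$ to these blocks. It is bounded by $T/N$ and has mass at most $1-h_i$. Write each $(f_i')^{\theta_i}$ as the integral of the indicators of its level sets, and apply (9) to the products of these sets. The contribution is at most

$$\omega\prod_i\sum_{j\in[N_i]}f_i'(j)^{\theta_i}+(T/N)^ky\le\prod_i(1-h_i)^{\theta_i}+o(1).$$

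The last step uses $\sum_jf_i'(j)^{\theta_i}\le N_i^{1-\theta_i}(1-h_i)^{\theta_i}$.

*The remaining boxes.* Each has some $a_i<N/T$ and some $a_j\ge T$. By (7) and (8), they contribute at most

$$K\sum_{\mathbf a}\Big(\prod_i(a_i/N)^{1-\theta_i}+\prod_ia_i^{1/g-\theta_i}\Big)=O(T^{-\eta}),$$

where $\eta=\min_i\min(1-\theta_i,\theta_i-1/g)>0$. The sums are geometric, and the implied constant does not depend on $T$ or $N$.

Since $k>1$, the inequality of arithmetic and geometric means gives

$$\prod_ih_i^{\theta_i}+\prod_i(1-h_i)^{\theta_i}\le\sum_i\frac{\theta_i}kh_i+\sum_i\frac{\theta_i}k(1-h_i)=1.$$

All estimates are uniform in the $f_i$. Thus $\|C\|_\theta\le1+O(T^{-\eta})+o(1)$ for every fixed $T$. Letting $T$ grow sufficiently slowly with $N$ completes the proof. □

## 3. Proofs of the main results

### 3.1 Proof of Theorem 1.1

Apply (1) and Theorem 2.2, with $\mathsf G$ the group of all permutations of the coordinates. The exchangeable diagonal pm's are identified as in [11, Section 3].

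Let $n>2$ and suppose a sequence in the support has two different entries. Swapping them gives another sequence in the support that agrees with the first in a third coordinate, which is impossible. So the support consists of the constant sequences. For $n=2$ the support is the graph of a permutation $\pi$, and it is symmetric exactly when $\pi=\pi^{-1}$. This proves (i)–(iii).

Now let $\alpha<1-1/n$, that is $\rho<n-1$. By Theorem 2.2(i), only a pm $P$ listed in (ii) could attain $(n-1)L$. Keeping one term in the definition of $D_\alpha$ gives, for every pm $P$ and every $z$ in its support,

$$D_\alpha(P\|\overline{\mathscr M})\le-\rho\ln P(z)-\ln q_{z/n}(z).\tag{10}$$

If the listed $P$ has an atom $ne^j$, this bound is $\rho L<(n-1)L$. Otherwise $n=2$, and $P$ has an atom $e^i+e^j$, $i\ne j$, of mass $2/d$. The bound is then $\rho\ln(d/2)+\ln2$, which is less than $L$ for $d>2$. The maximum is attained, by continuity and compactness, so the strict inequality follows. □

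### 3.2 Proof of Theorem 1.2

Put $g=g_n(\alpha)$. The upper bound follows from Lemmas 2.1 and 2.3(i). By Lemma 2.1, it remains to find a pm $R$ on $X$ with $M_\alpha(R)\ge gL-O(1)$.

If $\alpha\le1/n$, use (5) and Corollary 2.5(i). If $r$ is an integer, then $2\le r\le n-1$, so $g=n\alpha$. In this case use (5) and Corollary 2.5(ii).

Assume from now on that $1/n<\alpha<1-1/n$ and that $r$ is not an integer. Then $n\ge3$ and $sn>1$. Let $C\subseteq X$ contain each point independently with probability $d^{-g}$. Whp, $|C|\ge\frac12d^{n-g}$ and Lemma 2.7 holds with $\ell=n$, $N=d$ and $m=\lceil g\rceil$. It suffices to show that whp

$$\|C\|_s=O(d^{n\alpha-g}).\tag{11}$$

Indeed, (5) then gives $M_\alpha(R)\ge\big(\rho(n-g)-r(n\alpha-g)\big)L-O(1)=gL-O(1)$.

In both cases below it is checked that $\rho<g\le n\alpha$. In particular $s>1/(1+g)$. By (7), the dyadic boxes satisfying (A) therefore contribute at most

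$$K\sum_{\mathbf a}\big(d^{-g}\Pi^\alpha+\Pi^{1/(1+g)-s}\big)=O(d^{n\alpha-g})+O(1)=O(d^{n\alpha-g}).$$

Only the boxes satisfying (B) remain.

*Case 1: $r<n-1$.* Here $g=n\alpha>\rho$ and $2\le m\le n-1$.

Moreover $r<m$. This is clear if $m=n-1$. If $2\le m\le n-2$, then $s\ge1-m/n$ gives $sm\ge m(n-m)/n\ge1$. So $r\le m$, and equality is excluded because $r$ is not an integer.

A box satisfying (B) has $t(\mathbf a)\le K\Pi^{1/m}$. These boxes contribute at most $K\sum_{\mathbf a}\Pi^{1/m-s}=O(1)$.

*Case 2: $n-1<r<n$.* Here $g=n-2+\rho/(n-1)$ and $m=n-1$, so $0<sm<1$. Direct calculation gives

$$g-\rho=(n-2)\Big(1-\frac\rho{n-1}\Big)>0,\qquad n\alpha-g=(m-g)(1-sm)>0.$$

Put $\Gamma=d^{m-g}$, a positive power of $d$. It is the expected number of points of $C$ with one prescribed coordinate. By the Chernoff bound, whp each of the $nd$ sets $\{x:x_i=j\}$ contains at most $2\Gamma$ points of $C$.

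For a box satisfying (B) there is then an index $i$ such that, with $b=\min_{j\ne i}a_j$,

$$t(\mathbf a)\le\min(Kb,\,2\Gamma a_i).$$

Fix $i$, $a_i$ and $b$. The sum of $\prod_{j\ne i}a_j^{-s}$ over powers of two $a_j\ge b$ is $O(b^{-sm})$. Since $0<sm<1$, summation over powers of two $b$ gives

$$\sum_b\min(b,\Gamma a_i)\,b^{-sm}=O\big((\Gamma a_i)^{1-sm}\big).$$

Multiply by $a_i^{-s}$ and sum over $a_i$ and $i$. As $sn>1$, the total is

$$O\Big(\Gamma^{1-sm}\sum_{a_i}a_i^{1-sn}\Big)=O(\Gamma^{1-sm})=O(d^{n\alpha-g}).$$

This proves (11) in both cases. □

### 3.3 Proof of Theorem 1.3

For a vector $z$ of nonnegative integers with sum $n$, put

$$\psi(z)=snH(z/n)-\ln\binom nz=\sum_j\phi(z_j)-\phi(n).$$

This function is bounded independently of $d$.

*Lower bound.* In cases (a) and (b), let $\lambda=(\lambda_1,\dots,\lambda_\ell)$ consist of $u$ parts equal to $w$ and, if $v>0$, one part equal to $v$. In case (c), let $\lambda$ consist of $n$ ones. In all cases $\psi(\lambda)=c_n(\alpha)$; for (c) this holds because $\phi(1)=\phi(2)=0$.

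Put $\theta_i=s\lambda_i$ and choose disjoint sets $V_i\subseteq[d]$ of sizes $N_i=\lfloor d\lambda_i/n\rfloor$. There are codes $C\subseteq\prod_iV_i$ with

$$|C|=(1+o(1))\prod_iN_i^{\theta_i},\qquad\|C\|_\theta\le1+o(1).$$

In case (a) they come from Theorem 2.9, since $s\le\theta_i\le w/r<1$ and $\sum_i(1-\theta_i)\ge n/w-n/r>r$. In case (b) all $\theta_i=1$, and $C=\prod_iV_i$ works. In case (c) use Corollary 2.5(ii).

Put $\kappa=\prod_i(\lambda_i/n)^{\theta_i}=\mathrm e^{-snH(\lambda/n)}$. Then $|C|=(1+o(1))\kappa d^{ns}$. Also $\prod_ip(V_i)^{\theta_i}\le\kappa$ for every pm $p$ on $[d]$, because the $V_i$ are disjoint. Let $P$ be uniform on the $|C|$ points $\sum_i\lambda_ie^{x_i}$, $x\in C$. Uniformly in $p$,

$$\sum_zP(z)^\alpha q_p(z)^s=|C|^{-\alpha}\binom n\lambda^s\sum_{x\in C}\prod_ip_{x_i}^{\theta_i}\le(1+o(1))\Big[\kappa\binom n\lambda d^{-n\alpha}\Big]^s.$$

Hence $D_\alpha(P\|\overline{\mathscr M})\ge n\alpha L+\psi(\lambda)-o(1)$.

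*Upper bound.* Let $P$ be a maximizer, write $\Delta=\Delta_\alpha(n,d)$, and put $\varepsilon=P(\max_jz_j>w)$. The first step is to show that $\varepsilon\to0$.

Note that $w+1\le n$, and suppose $\varepsilon>0$. By exchangeability, the event $E=\{x_1=\dots=x_{w+1}\}$ has $\tilde P(E)\ge2^{-n}\varepsilon$. Since $\tilde P\ge\tilde P(E)\,\tilde P(\cdot|E)$,

$$M_\alpha(\tilde P)\le M_\alpha(\tilde P(\cdot|E))-\rho\ln\tilde P(E).$$

The lower bound just proved, together with Lemmas 2.1 and 2.3(ii), now gives

$$n\alpha L-O(1)\le\Delta\le\alpha(n-w-1+r)L-\rho\ln\varepsilon+O(1).$$

As $w+1>r$, it follows that $\varepsilon\to0$.

Next, the bound $\Delta\le D(P\|\mu)$ and the $P$-average of (10) read

$$\Delta\le nL-H(P)-\mathsf E_P\ln\binom nz,\qquad\Delta\le\rho H(P)+\mathsf E_P\Big[nH(z/n)-\ln\binom nz\Big].$$

Adding them with weights $\alpha$ and $s$ gives $\Delta\le n\alpha L+\mathsf E_P\psi(z)$.

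It remains to show that $\psi(z)\le c_n(\alpha)$ when all $z_j\le w$. For $1\le j\le w-1$,

$$\phi(j+1)-2\phi(j)+\phi(j-1)=\big(1-s(j+1)\big)\ln\frac{j+1}j+s(j-1)\ln\frac j{j-1}\ge0,$$

where the last term is zero for $j=1$. So $\phi$ is convex on $\{0,\dots,w\}$. If two entries of $z$ lie strictly between $0$ and $w$, moving a unit from the smaller to the larger does not decrease $\psi$. Repeating this ends at a rearrangement of $(w,\dots,w,v,0,\dots,0)$, where $\psi=c_n(\alpha)$. Therefore $\mathsf E_P\psi\le c_n(\alpha)+O(\varepsilon)$. □

### 3.4 Proof of Theorem 1.4

Put $V=n^{(d-1)/2}$. Implied constants depend only on $d$ and $\alpha$. The definition of $q_p$ and Stirling's formula give

$$q_p(z)=q_{z/n}(z)\,\mathrm e^{-nD(z/n\|p)},\qquad q_{z/n}(z)\asymp\sqrt n\prod_j(z_j+1)^{-1/2}.\tag{12}$$

*Upper bound.* Divide $Z$ into cells according to the value of $b=(\lfloor\sqrt{z_j}\rfloor)_{j\in[d]}$. For a nonempty cell, the cube $b+[0,1)^d$ meets the sphere of radius $\sqrt n$ about the origin. By comparison of volumes there are $O(V)$ cells. Thus any $P$ gives some cell $A$ mass $P(A)\gtrsim1/V$.

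Choose $z'\in A$ and put $y_j=z_j'+1$ and $p=y/(n+d)$. Every $z\in A$ satisfies $|z_j-y_j|\le2b_j+1\le3\sqrt{y_j}$. Using $\ln t\le t-1$,

$$nD(z/n\|p)\le\sum_j\frac{z_j(z_j-y_j)}{y_j}+d=\sum_j\frac{(z_j-y_j)^2}{y_j}\le9d.$$

By (12), $q_p\gtrsim1/V$ on $A$. Hence

$$\sum_zP(z)^\alpha q_p(z)^s\gtrsim P(A)^\alpha V^{-s}\gtrsim1/V,$$

and $D_\alpha(P\|\overline{\mathscr M})\le r\ln V+O(1)$.

*Lower bound.* Let $S$ consist of those $z\in Z$ whose first $d-1$ entries are multiples of $\lceil\sqrt n\,\rceil$ lying in $[n/(2d),n/d]$. For large $n$, $|S|\asymp V$, and all entries of points of $S$ are of order $n$. By (12) and Pinsker's inequality,

$$\sum_{z\in S}q_p(z)^s\lesssim V^{-s}\prod_{j<d}\ \sum_{k\in\mathbb Z}\exp\Big(-\frac{s\,(k\lceil\sqrt n\,\rceil-np_j)^2}{2n}\Big)\lesssim V^{-s},$$

uniformly in $p$. For $P$ uniform on $S$ this gives $\sum_zP(z)^\alpha q_p(z)^s\lesssim1/V$. So $D_\alpha(P\|\overline{\mathscr M})\ge r\ln V-O(1)$. □

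## 4. Examples

Table 1 lists several instances of Theorems 1.1–1.3. The error terms refer to $d\to\infty$.

TABLE 1. Examples

| $n$ | $\alpha$ | $\Delta_\alpha(n,d)$ |
|---|---|---|
| 3 | $(0,\frac13]$ | $2\rho\ln d+O(1)$ |
| 3 | $[\frac13,\frac12]$ | $3\alpha\ln d+O(1)$ |
| 3 | $[\frac12,\frac23)$ | $(1+\frac\rho2)\ln d+O(1)$ |
| 3 | $[\frac23,\infty]$ | $2\ln d$ |
| 3 | $\frac12$ | $\frac32\ln d+\frac12\ln\frac34+o(1)$ |
| 5 | $\frac25$ | $2\ln d+\ln\frac{25}{24}+o(1)$ |
| 6 | $\frac23$ | $4\ln d-\ln5+o(1)$ |

**Example 4.1 (Two trials)** For even $d$ and $0<\alpha\le1/2$ the value is exact:

$$\Delta_\alpha(2,d)=\rho\ln(d/2)+\ln2.$$

For the upper bound, choose a letter $j$ whose marginal probability under $\tilde P$ is at least $1/d$. Let $R$ be $\tilde P$ conditioned on the occurrence of $j$. Let $p$ be the marginal of $R$ and put $t=p_j\in[\frac12,1]$. Then $D(R\|\tilde P)\le\ln(dt)$ and

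$$D(R\|p\times p)=(2t-1)\ln\frac{2t-1}t-\ln t\le-\ln t.$$

By (1) and (2), $D_\alpha(P\|\overline{\mathscr M})\le\rho\ln d-(1-\rho)\ln t\le\rho\ln(d/2)+\ln2$.

For the lower bound, split $[d]$ into pairs $\{i,j\}$ and let $P$ be uniform on the corresponding points $e^i+e^j$. Since $2s\ge1$,

$$\sum_zP(z)^\alpha q_p(z)^s\le(2/d)^\alpha2^{-s}\sum_{\{i,j\}}(p_i+p_j)^{2s}\le(2/d)^\alpha2^{-s}.$$

**Example 4.2 (Symmetric tensors)** A nonnegative symmetric tensor of order $n$ on $\mathbb R^d$ with Frobenius norm one has entries $\sqrt{\tilde P(x)}$ for some pm $P$ on $Z$. By Banach's theorem [5, Theorem 2.5], its spectral norm is attained with the same unit vector in all $n$ arguments. That vector can be taken nonnegative, so the spectral norm equals $\exp(-\frac12D_{1/2}(P\|\overline{\mathscr M}))$.

By Theorem 1.3(c), for fixed $n\ge3$ the least ratio of the spectral norm to the Frobenius norm among nonnegative symmetric tensors is

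$$(1+o(1))\,\sqrt{n!}\,(nd)^{-n/4},\qquad d\to\infty.$$

The order $d^{-n/4}$ is due to [5].

## 5. Discussion

The reduction in [11] rests on two facts valid for $\alpha=1$. Some maximizer of the multi-information is exchangeable, and exchangeable pm's have exchangeable projections onto $\overline{\mathscr F}$. Below the threshold, either can fail.

For $n=3$ and $\alpha=1/2$, Lemma 2.3 and Corollary 2.5 give $\max M_\alpha=\frac32\ln d+o(1)$. By Table 1 and Lemma 2.1, no maximizer of $M_\alpha$ is exchangeable when $d$ is large.

For $n=5$ and $\alpha=2/5$, Table 1 shows that $\Delta_\alpha(n,d)>2\ln d\ge\max M_\alpha$ when $d$ is large. The lifted maximizers then have no exchangeable projection onto $\overline{\mathscr F}$.

Theorem 2.2 allows any group of coordinate permutations. Taking a product of symmetric groups extends the maximal value and the maximizers in [1, Theorem 54] to all $\alpha\ge1-1/n$, where $n$ is the total number of trials.

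For $\alpha<1-1/n$, the maximizers at finite $n$ and $d$ are not classified here. The constant term is not determined outside Theorem 1.3 and Example 4.1.
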